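# On multilinear principal component analysis with overspecified dimensionality

Claude

*Autonomous unpublished manuscript*

## Summary

Multilinear principal component analysis of $p\times q$ matrices requires a working dimension $(k,l)$. Hung et al. (2012) proved that it is asymptotically at least as efficient as two-directional two-dimensional principal component analysis when the data are normal, $p$ and $q$ are fixed, and $(k,l)$ is the true dimension. We treat larger working dimensions, for which surplus components are fitted to noise and feed back into the leading ones. For independent normal errors of equal variance and a fixed signal distribution with finite second moments, the leading subspaces of the global least squares solution are shown to be asymptotically normal. Their covariance is an explicit, affine and nondecreasing function of $(k,l)$, so the efficiency ordering survives overspecification. All of $p,q,k,l$ may grow with the sample size $n$, provided that $p\asymp q$, $k\asymp l$ and $(p+q)(k+l)=o(n)$. We also relax normality of the errors, for fixed $p,q$ and the true dimension. If the error entries are independent and identically distributed with finite fourth moment, the ordering holds for all matrix sizes and loadings if and only if their excess kurtosis is at least $-1$.

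*Some key words*: Asymptotic efficiency; Gaussian width; High-dimensional data; Kronecker envelope; Kurtosis; Overspecification.

## 1. Introduction

Multilinear principal component analysis (Ye, 2005; Lu et al., 2008) compresses a sample of matrices by choosing a column space and a row space jointly. Two-directional two-dimensional principal component analysis (Zhang & Zhou, 2005) chooses them separately. Hung et al. (2012) placed both methods in a statistical model with true dimension $(p_0,q_0)$. Their Theorem 2 gives limiting distributions for working dimensions not exceeding $(p_0,q_0)$. Their Theorem 4 shows, for normal data, that the joint choice is at least as efficient when the working dimension is exactly $(p_0,q_0)$.

A working dimension chosen to explain a prescribed proportion of the variance will often exceed the true one, since noise contributes to that variance. In conventional principal component analysis, extracting more components leaves the leading ones unchanged. Multilinear solutions are not nested, and each surplus direction in one mode alters the eigenvalue problem in the other. The surplus directions have no population target. They solve a nonconvex problem driven by the same noise that produces the estimation error.

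In this paper we determine their effect to first order. With normal errors of variance $\sigma^2$, the normalized error of the leading column space has covariance $\sigma^2D_A^{-1}+l\sigma^4D_A^{-2}$. Here $D_A$ is the column covariance of the signal and $l$ is the working dimension of the other mode. The two covariances compared by Hung et al. (2012) are the endpoints $l=q_0$ and $l=q$. For a fixed signal distribution, $p\asymp q$ and $k\asymp l$, the formula holds for the global solution whenever $(p+q)(k+l)/n\to0$, that is, whenever the squared error that it predicts tends to zero. For fixed matrix size and the true dimension, we also find the exact range of kurtosis over which their efficiency ordering extends to independent and identically distributed nonnormal error entries.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Stochastic orders of matrices refer to the operator norm. The orthogonal projection onto the columns of $M$ is $P_M$, and $Q_M=I-P_M$. A standard normal matrix has independent $N(0,1)$ entries. Matrices with no rows or columns are omitted from all formulae.

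## 2. Multilinear principal component analysis with a working dimension

### 2·1. Statistical model

Following Hung et al. (2012), let $X_1,\ldots,X_n$ be independent copies of

$$X=\mu+A_0UB_0^{\mathrm T}+\varepsilon, \tag{1}$$

where $A_0\in\Re^{p\times p_0}$ and $B_0\in\Re^{q\times q_0}$ have orthonormal columns, and $U$ is independent of $\varepsilon$. The target is the Kronecker envelope $\mathrm{span}(B_0\otimes A_0)$ of Li et al. (2010). Let $A_\perp$ and $B_\perp$ complete $A_0$ and $B_0$ to orthogonal matrices. The quantities $p,q,k,l,\mu,A_0,B_0$ may depend on $n$.

*Condition* 1. The dimension $(p_0,q_0)$ and the law of $U$ do not depend on $n$. Moreover, $E(U)=0$, $E\|U\|_F^2<\infty$, and $D_A=E(UU^{\mathrm T})$ and $D_B=E(U^{\mathrm T}U)$ are nonsingular.

*Condition* 2. The entries of $\varepsilon$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ fixed.

*Condition* 3. The working dimension satisfies $p_0\le k\le p$ and $q_0\le l\le q$. The ratios $p/q$ and $k/l$ are bounded away from zero and infinity, and
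$$\tau=\{(p+q)(k+l)/n\}^{1/2}\to0 .$$

Condition 1 allows repeated eigenvalues and nonnormal $U$. By the fixed-dimensional case we mean that $p,q,k,l,A_0,B_0$ do not depend on $n$. Condition 3 then asks only that the dimension is not underspecified.

### 2·2. The estimator

Let $\mathcal X$ be the set of pairs $(P,R)$ of orthogonal projections, of rank $k$ in $\Re^p$ and rank $l$ in $\Re^q$. Multilinear principal component analysis takes a global maximizer $(\hat P,\hat R)$ over $\mathcal X$ of

$$f(P,R)=\frac1{n-1}\sum_{i=1}^n\|P(X_i-\bar X)R\|_F^2=\langle P,M(R)\rangle=\langle R,N(P)\rangle,$$

where

$$M(R)=\frac1{n-1}\sum_{i=1}^n(X_i-\bar X)R(X_i-\bar X)^{\mathrm T},\qquad N(P)=\frac1{n-1}\sum_{i=1}^n(X_i-\bar X)^{\mathrm T}P(X_i-\bar X).$$

The fitted bases are ordered by the eigenvalues of $M(\hat R)$ and $N(\hat P)$. Let $\hat A$ consist of the $p_0$ leading eigenvectors of $M(\hat R)$, and $\hat B$ of the $q_0$ leading eigenvectors of $N(\hat P)$. Any ties are broken equivariantly, by applying a measurable rule to data whose rows and columns have been rotated uniformly at random, and then rotating back. We measure the errors of the leading subspaces by

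$$\Theta_A=A_\perp^{\mathrm T}P_{\hat A}A_0,\qquad \Theta_B=B_\perp^{\mathrm T}P_{\hat B}B_0 .$$

At $(k,l)=(p_0,q_0)$, $P_{\hat B\otimes\hat A}$ is the multilinear estimator in Theorem 4 of Hung et al. (2012). At $(k,l)=(p,q)$, both $\hat P$ and $\hat R$ are identities, and $P_{\hat B\otimes\hat A}$ is the two-directional two-dimensional estimator.

### 2·3. Connections with other work

Distribution theory in growing dimension is available when the ranks are correct. Xia et al. (2022) and Agterberg & Zhang (2024) consider low-rank tensors observed with noise. Chen & Fan (2023) and Yu et al. (2022) consider matrix factor models with strong factors. Ouyang & Yuan (2023) obtain normal limits, after bias correction, for completely orthogonal rank-one components when the mode sizes are $o(n)$. Their components are extracted successively, so later ones do not affect earlier ones. For a single component, our variance agrees with theirs. Yang et al. (2026) give convergence rates for a robust version of the method.

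For overspecified ranks, Luo & Zhang (2022) prove perturbation and error bounds for tensor decomposition and regression. Moon & Weidner (2015) and Liao et al. (2026) develop inference with too many factors in panel regression and vector factor models. We know of no earlier limiting distribution or exact error constant for overspecified multilinear principal component analysis, even in fixed dimension.

Our proof uses the fact that the near-maximizers of a random objective form a small set. The idea of showing this by mixing the noise with an independent copy comes from the study of Gaussian fields (Chatterjee, 2008; Ding et al., 2015); see Ota (2026) for recent bounds on such sets. We adapt it to a quadratic objective. Lemma A4, which passes from a small set to a small selection effect, is related to Schechtman (2006) and Russo & Zou (2020).

## 3. Asymptotic properties under overspecification

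### 3·1. Preliminary

Let $\mathcal X_0=\{(P,R)\in\mathcal X:PA_0=A_0,\ RB_0=B_0\}$ be the set of pairs that contain the signal. The first result linearizes the estimator at a near-maximizer of $f$ over this set.

**Proposition 1.** *Assume model* (1) *and Conditions* 1–3.

(a) *The $p_0$ largest eigenvalues of $M(\hat R)-l\sigma^2I_p$ converge in probability to those of $D_A$, and the others are uniformly $O_p(\tau)$. Moreover, $\Theta_A=O_p(\tau)$ and*
$$P_{\hat A}-P_{A_0}=A_\perp\Theta_AA_0^{\mathrm T}+A_0\Theta_A^{\mathrm T}A_\perp^{\mathrm T}+O_p(\tau^2).$$
*The corresponding statements hold for $N(\hat P)-k\sigma^2I_q$ and $\hat B$.*

(b) *There is a random $(P^\circ,R^\circ)\in\mathcal X_0$ such that $\max_{\mathcal X_0}f-f(P^\circ,R^\circ)=O_p(\tau^2)$ and*
$$\Theta_A=A_\perp^{\mathrm T}M(R^\circ)A_0D_A^{-1}+o_p(\tau),\qquad \Theta_B=B_\perp^{\mathrm T}N(P^\circ)B_0D_B^{-1}+o_p(\tau).$$

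*Remark* 1. The number of leading columns need not be known. If $p>p_0$, then by (a), with probability tending to one, exactly $p_0$ eigenvalues of $M(\hat R)$ exceed the smallest by more than $\tau^{1/2}$. The same rule recovers $q_0$ if $q>q_0$.

### 3·2. Asymptotic normality

The central limit theorem does not apply directly to Proposition 1(b), because $(P^\circ,R^\circ)$ is selected from the data. The dimension of $\mathcal X_0$ can far exceed that of $(\Theta_A,\Theta_B)$. Our main result shows that this selection has no first-order effect. Define

$$V_A(l)=\sigma^2D_A^{-1}+l\sigma^4D_A^{-2},\qquad V_B(k)=\sigma^2D_B^{-1}+k\sigma^4D_B^{-2}.$$

**Theorem 1.** *Assume model* (1) *and Conditions* 1–3. *On a possibly enlarged probability space there are, for each $n$, independent standard normal matrices $Z_A$ and $Z_B$, of sizes $(p-p_0)\times p_0$ and $(q-q_0)\times q_0$, such that*

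$$\|n^{1/2}\Theta_AV_A(l)^{-1/2}-Z_A\|_F+\|n^{1/2}\Theta_BV_B(k)^{-1/2}-Z_B\|_F=o_p\{(p+q)^{1/2}\}.$$

The remainder is $o_p(1)$ in fixed dimension, and is negligible relative to $\|Z_A\|_F$ and $\|Z_B\|_F$ in growing dimension. To state the consequences, put

$$\Delta_A=A_\perp Z_AV_A(l)^{1/2}A_0^{\mathrm T}+A_0V_A(l)^{1/2}Z_A^{\mathrm T}A_\perp^{\mathrm T},$$

define $\Delta_B$ analogously, and let

$$v(k,l)=2q_0(p-p_0)\,\mathrm{tr}\,V_A(l)+2p_0(q-q_0)\,\mathrm{tr}\,V_B(k).$$

**Corollary 1.** *Assume model* (1) *and Conditions* 1–3.

(a) *In the fixed-dimensional case, $n^{1/2}(P_{\hat B\otimes\hat A}-P_{B_0\otimes A_0})$ converges weakly to $P_{B_0}\otimes\Delta_A+\Delta_B\otimes P_{A_0}$.*

(b) *For any nonrandom sequences of unit vectors $a\perp\mathrm{span}(A_0)$ and $b\perp\mathrm{span}(B_0)$,*
$$n^{1/2}\{a^{\mathrm T}P_{\hat A}A_0V_A(l)^{-1/2},\ b^{\mathrm T}P_{\hat B}B_0V_B(k)^{-1/2}\}$$
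*converges weakly to $N(0,I_{p_0+q_0})$.*

(c) *If $p\to\infty$, then $n\|P_{\hat B\otimes\hat A}-P_{B_0\otimes A_0}\|_F^2/v(k,l)\to1$ in probability.*

In (c), $v(k,l)/n\asymp\tau^2$. Thus the rate requirement in Condition 3 says precisely that the predicted squared error vanishes. For bounded $(k,l)$ it reduces to $p+q=o(n)$, so $pq$ may be much larger than $n$.

### 3·3. Asymptotic efficiency

In the fixed-dimensional case, let $\Omega(k,l)$ be the covariance of the vectorized limit in Corollary 1(a). Let $\Omega_A$ be the covariance of $\mathrm{vec}(P_{B_0}\otimes\Delta_A)$ with $V_A(l)$ replaced by $\sigma^4D_A^{-2}$. Define $\Omega_B$ analogously from $\Delta_B\otimes P_{A_0}$.

**Theorem 2.** *Assume model* (1) *and Conditions* 1–3.

(a) *In the fixed-dimensional case,*
$$\Omega(k,l)=\Omega(p_0,q_0)+(l-q_0)\Omega_A+(k-p_0)\Omega_B .$$
*Hence $\Omega(p,q)-\Omega(k,l)\ge0$, with equality if and only if $(q-l)(p-p_0)=(p-k)(q-q_0)=0$.*

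(b) *Suppose that $p\to\infty$ and $pq/n\to0$. The squared Frobenius error of $P_{\hat B\otimes\hat A}$, divided by that of the two-directional two-dimensional estimator, is $\{1+o_p(1)\}v(k,l)/v(p,q)$. The ratio $v(k,l)/v(p,q)$ is at most one and is of exact order $(k+l)/(p+q)$.*

The inequality in Theorem 4 of Hung et al. (2012) is the case of (a) in which $(k,l)=(p_0,q_0)$, $U$ is normal and the eigenvalues are distinct. Part (a) also corrects their equality criterion at the boundary. It suffices that either $p_0=p$ or $q_0=q$, since the two estimated projections then coincide.

The next result removes normality of the errors at the true dimension.

**Theorem 3.** *Assume model* (1) *and Condition* 1 *in the fixed-dimensional case. Let the entries of $\varepsilon$ be independent and identically distributed, with a fixed law having mean zero, variance $\sigma^2>0$ and finite excess kurtosis $\kappa=E(\varepsilon_{11}^4)/\sigma^4-3$. Then the estimated projections at $(k,l)=(p_0,q_0)$ and $(k,l)=(p,q)$ are asymptotically normal. Their asymptotic covariances, $\Omega_\kappa$ and $\Omega^*_\kappa$ respectively, satisfy*

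$$\Omega_\kappa^*-\Omega_\kappa\ \ge\ \{1+\min(\kappa,0)\}\{(q-q_0)\Omega_A+(p-p_0)\Omega_B\}.$$

*In particular, $\Omega_\kappa^*-\Omega_\kappa\ge0$ if $\kappa\ge-1$. Conversely, for every such error law with $\kappa<-1$, there are dimensions and loadings for which $\Omega_\kappa^*-\Omega_\kappa$ is not positive semidefinite.*

Uniform errors have $\kappa=-6/5$, and the proof shows that the ordering can then fail already for $2\times4$ matrices.

## 4. A rank-one example

Let $p_0=q_0=1$ and $\mathrm{var}(U)=\lambda\sigma^2$, so that $V_A(l)=(\lambda+l)/\lambda^2$. Take $p=q=64$ and $k=l=24$, the sizes used for face images by Hung et al. (2012). When $\lambda=1$, the limiting variance is 2 at the true dimension, 25 at the working dimension, and 65 for the two-directional method. When $\lambda=100$, the three variances are in the ratio $101:124:164$. Overspecification is therefore costly for a weak component and cheap for a strong one. Refitting at the dimension given by Remark 1 removes this cost asymptotically.

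These numbers are values of the limiting formula, and they share the restrictions of the theory. They concern the leading subspaces of a global maximizer of $f$, whereas alternating least squares may stop at a local one. We have not treated such local solutions, underspecified dimensions, or overspecification with nonnormal errors.

## Appendix

### *Technical details*

We use four standard facts about Gaussian variables.

(G1) If two almost surely bounded Gaussian processes have the same mean function, and each increment of the first has variance at most that of the second, then the expected supremum of the first is at most that of the second (Adler & Taylor, 2007, Theorem 2.2.3).

(G2) A $K$-Lipschitz function $\psi$ of a standard normal vector satisfies $E\exp\{t(\psi-E\psi)\}\le\exp(t^2K^2/2)$ for all $t$ (Boucheron et al., 2013, Theorem 5.5).

(G3) If a set $\mathcal S$ contains $j$ points at mutual distance at least $r$, then its Gaussian width $E\sup_{x\in\mathcal S}\langle g,x\rangle$, with $g$ standard normal, is at least $cr(\log j)^{1/2}$ for an absolute $c>0$ (Boucheron et al., 2013, Theorem 13.4).

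(G4) For $a\ge b$, the singular values of an $a\times b$ standard normal matrix lie between $a^{1/2}-b^{1/2}-t$ and $a^{1/2}+b^{1/2}+t$, each bound failing with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

By rescaling, take $\sigma=1$. Until the proof of Theorem 3, assume Conditions 1–3. A Helmert transformation replaces the centred sample by $n-1$ uncentred matrices with independent standard normal errors. Renaming $n-1$ as $n$, we may drop $\bar X$ and write $X_i=S_i+\varepsilon_i$ with $S_i=A_0U_iB_0^{\mathrm T}$. We condition on the $U_i$. By the strong law they can be treated as nonrandom, with $n^{-1}\sum U_iU_i^{\mathrm T}\to D_A$ and $n^{-1}\sum U_i^{\mathrm T}U_i\to D_B$. Stochastic orders obtained in this way also hold unconditionally.

Put $d=p+q$, $s=k+l$ and $\eta=(d/n)^{1/2}$, so that $\tau=s^{1/2}\eta$. Constants $c,C>0$ do not depend on $n$, which is taken sufficiently large. For $x=(P,R)$, write $|x|^2=\|P\|_F^2+\|R\|_F^2$ and

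$$F_A(R)=\frac1n\sum_i\varepsilon_iR\varepsilon_i^{\mathrm T}-lI_p,\qquad F_B(P)=\frac1n\sum_i\varepsilon_i^{\mathrm T}P\varepsilon_i-kI_q,$$

$$H(x)=\frac1n\sum_i\|P\varepsilon_iR\|_F^2-kl=\langle P,F_A(R)\rangle=\langle R,F_B(P)\rangle .$$

For compact $\mathcal Y\subseteq\mathcal X$, let $\gamma_{\mathcal Y}(x)=\max_{\mathcal Y}H-H(x)$, and let $\gamma=\gamma_{\mathcal X}$.

**Lemma A1.** *We have $E\sup_{\mathcal X}|H|\le Cs\tau$. There is also a random $\rho=O_p(\eta)$ such that, for all $p\times q$ matrices $V,V'$ and all indices $a,b$,*

$$\Big|\frac1n\sum_i\langle\varepsilon_i,V\rangle\langle\varepsilon_i,V'\rangle-\langle V,V'\rangle\Big|\le\rho\|V\|_*\|V'\|_*,\qquad \Big|\frac1n\sum_i(U_i)_{ab}\langle\varepsilon_i,V\rangle\Big|\le\rho\|V\|_*. \tag{A1}$$

*Proof.* Let $\mathcal B_{p,a}$ consist of the $p\times p$ matrices of rank at most $a$ and norm at most one. On $\mathcal B_{p,a}\times\mathcal B_{q,b}$ consider the bilinear form
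$$h(L,L')=n^{-1}\sum_i\mathrm{tr}(L\varepsilon_iL'\varepsilon_i^{\mathrm T})-\mathrm{tr}(L)\,\mathrm{tr}(L').$$
Each value is a centred Gaussian quadratic form, whose matrix has Frobenius norm at most $(ab/n)^{1/2}$ and operator norm at most $1/n$.

Writing $L=L_1L_2^{\mathrm T}$ with $p\times a$ contractions $L_1,L_2$ shows that $\mathcal B_{p,a}$ has a $1/8$-net of size at most $e^{Cpa}$. The difference between a matrix and its net point is $1/8$ times a sum of two members of $\mathcal B_{p,a}$. Hence $\sup|h|$ is at most twice its maximum over the two nets. Bernstein's inequality and a union bound give
$$E\sup|h|\le C[\{ab(pa+qb)/n\}^{1/2}+(pa+qb)/n].$$
Taking $(a,b)=(k,l)$ bounds $H$. Taking $(a,b)=(1,1)$ and using singular value decompositions gives the first inequality in (A1). The second follows from (G4), since $n^{-1}\sum_i(U_i)_{ab}\varepsilon_i$ has independent centred normal entries with common variance $O(1/n)$. □

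The next lemma controls the size of sets of near-maximizers. Let $g=(g_1,g_2)$ be a pair of standard normal matrices, independent of each other and of the data. Put $\langle g,x\rangle=\langle g_1,P\rangle+\langle g_2,R\rangle$ and

$$W_{\mathcal Y}(u)=E_g\sup_{x\in\mathcal Y}\{un^{-1/2}\langle g,x\rangle-\gamma_{\mathcal Y}(x)\}\ge0 .$$

**Lemma A2.** *For every nonrandom compact $\mathcal Y\subseteq\mathcal X$ and every $u>0$,*
$$E\{W_{\mathcal Y}(u)1(\rho\le1/4)\}\le Cu^2\tau.$$

*Proof.* Let $\varepsilon'$ be an independent copy of the errors, and let $G(x)=n^{-1}\sum_i\langle P\varepsilon_iR,\varepsilon_i'\rangle$. Write $H'$ and $H_\theta$ for the versions of $H$ computed from $\varepsilon'$ and from $\varepsilon\cos\theta+\varepsilon'\sin\theta$. Both have the law of $H$. With $t=2\tan\theta$,
$$H_\theta=(H+tG)\cos^2\theta+H'\sin^2\theta .$$
Maximizing over $\mathcal Y$ and taking expectations, we obtain

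$$E\sup_{\mathcal Y}(tG-\gamma_{\mathcal Y})\le\frac{t^2}4\Big(E\max_{\mathcal Y}H+E\sup_{\mathcal X}|H|\Big)\le Ct^2s\tau. \tag{A2}$$

For $x=(P,R)$ and $y=(P',R')$, let $K=R\otimes P-R'\otimes P'$. Two orthogonal projections can be simultaneously block diagonalized with blocks of size at most two (Halmos, 1969). Applying this in both modes shows that $K$ has an orthonormal eigenbasis of vectorized matrices of rank at most two. Their squared nuclear norms are at most two. On $\{\rho\le1/4\}$, (A1) therefore gives
$$E_{\varepsilon'}\{G(x)-G(y)\}^2=n^{-2}\sum_i\|K\,\mathrm{vec}(\varepsilon_i)\|^2\ge\|K\|_F^2/(2n).$$
Furthermore,
$$\|K\|_F^2=2(kl-\langle P,P'\rangle\langle R,R'\rangle)\ge\max(l\|P-P'\|_F^2,\ k\|R-R'\|_F^2)\ge\tfrac12\min(k,l)|x-y|^2 .$$
Take $t=2u\{\min(k,l)\}^{-1/2}$. By (G1), $W_{\mathcal Y}(u)\le E_{\varepsilon'}\sup_{\mathcal Y}(tG-\gamma_{\mathcal Y})$ on this event. The right side is always nonnegative, so (A2) and $k\asymp l$ finish the proof. □

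Lemma A1 gives only $\sup_R\|F_A(R)\|=O_p(s^{1/2}\tau)$, a bound that need not vanish. The factor $s^{1/2}$ can be removed at near-maximizers.

**Lemma A3.** *There is a nonnegative $\xi=O_p(\tau)$ such that, for all $(P,R)\in\mathcal X$,*
$$\max\{\|F_A(R)\|,\|F_B(P)\|\}\le\xi+\gamma(P,R).$$

*Proof.* By symmetry it suffices to treat $m(R)=\|F_A(R)\|$. We leave out one row direction at a time. Let $\phi(R)=\max_PH(P,R)$, the sum of the $k$ largest eigenvalues of $F_A(R)$, and let
$$\bar\gamma(R)=\max\phi-\phi(R)=\min_P\gamma(P,R).$$
For a unit vector $z$, let $e_z(R)=z^{\mathrm T}F_A(R)z$. Let $\phi_z(R)$ be the sum of the $k-1$ largest eigenvalues of the compression of $F_A(R)$ to $z^\perp$, and let $\gamma_z=\max\phi_z-\phi_z$. The processes $e_z$ and $\gamma_z$ are independent, being functions of the $z^{\mathrm T}\varepsilon_i$ and the $Q_z\varepsilon_i$ respectively. The variational characterization of $\phi$ and eigenvalue interlacing give

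$$\phi_z+e_z\le\phi\le\phi_z+m. \tag{A3}$$

Let $z$ range over a $1/4$-net of the unit sphere of size at most $9^p$, so that $m\le2\max_z|e_z|$. Define
$$Y_z=\sup_R\{4|e_z(R)|-\gamma_z(R)\},\qquad Y=\max_zY_z\ge0 .$$
At a maximizer of $\phi_z$ we have $|e_z|\le Y/4$. Thus (A3) implies $\gamma_z\le\bar\gamma+m+Y/4$. It follows that $2m\le4\max_z|e_z|\le5Y/4+\bar\gamma+m$, that is,

$$m\le5Y/4+\bar\gamma. \tag{A4}$$

It remains to show that $Y=O_p(\tau)$. Let $R^*$ maximize $\phi$. By (A3) and (A4) at $R^*$, $\max\phi\le\max\phi_z+5Y/4$. Hence
$$\bar\gamma\le\gamma_z+|e_z|+5Y/4\le5\gamma_z/4+3Y/2,$$
and, because $\gamma_z\ge0$,

$$\gamma_z\ge\bar\gamma/3-Y/2. \tag{A5}$$

Let $\zeta$ be an independent $n\times q$ standard normal matrix. Put $e(R)=\|\zeta R\|_F^2/n-l$ and $\psi_z(\zeta)=\sup_R\{4|e(R)|-\gamma_z(R)\}\ge0$. Given the $Q_z\varepsilon_i$, the variable $Y_z$ has the law of $\psi_z(\zeta)$.

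On the convex set $\{\|\zeta\|\le3n^{1/2}\}$, the function $\psi_z$ is at most $32l$ and is $24(l/n)^{1/2}$-Lipschitz in Frobenius norm. By (G4), the complement has probability at most $e^{-n/2}$. Apply (G2) to the composition of $\psi_z$ with the nearest-point projection onto this set. A union bound gives
$$\mathrm{pr}\Big[\max_z\{Y_z-E_\zeta\psi_z(\zeta)\}>32le^{-n/2}+24t(pl/n)^{1/2}\Big]\le9^p(e^{-n/2}+e^{-t^2p/2}).$$
Together with (A5), this yields

$$Y\le Y/2+J/3+O_p(\tau),\qquad J=E_\zeta\sup_R\{12|e(R)|-\bar\gamma(R)\}\ge0. \tag{A6}$$

Put $J_\pm=\sup_R\{\pm12e(R)-\bar\gamma(R)\}$. Both are at least $-12|e(R^*)|$, so
$$J\le E_\zeta J_++E_\zeta J_-+12(2l/n)^{1/2}.$$
If $\zeta'$ is an independent copy of $\zeta$, then $e(R)=n^{-1}E_{\zeta'}(\|\zeta R\|_F^2-\|\zeta'R\|_F^2)$. The difference in parentheses is $2\langle\zeta_1R,\zeta_2\rangle$, where $\zeta_1,\zeta_2=2^{-1/2}(\zeta\pm\zeta')$ are independent and standard normal. Jensen's inequality, followed by (G1) conditionally on $\zeta_1$, gives
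$$E_\zeta J_\pm\le E_{\zeta_1,\zeta_2}\sup_R\{24n^{-1}\langle\zeta_1R,\zeta_2\rangle-\bar\gamma(R)\}\le E_{\zeta_1}W_{\mathcal X}(24n^{-1/2}\|\zeta_1\|).$$
The last step also uses that adding an independent centred term in $P$ cannot decrease an expected supremum. Since $E\|\zeta_1\|^2\le Cn$, Lemma A2 gives $E\{J1(\rho\le1/4)\}\le C\tau$. Thus $J=O_p(\tau)$, and (A6) gives $Y=O_p(\tau)$. □

*Proof of Proposition* 1. Write $f=kl+H+2f_1+f_2$, where
$$f_1(x)=\frac1n\sum_i\langle PS_iR,\varepsilon_i\rangle,\qquad f_2(x)=\frac1n\sum_i\|PS_iR\|_F^2 .$$
By (A1), $|f_1(x)|\le C\rho$ and $|f_1(x)-f_1(y)|\le C\rho|x-y|$. Both $f_1$ and $f_2$ are constant on $\mathcal X_0$. If $f_2^0$ is the value of $f_2$ there, Condition 1 gives

$$f_2^0-f_2(x)\ge c\max\{\|(I-P)A_0\|_F^2,\ \|(I-R)B_0\|_F^2\}. \tag{A7}$$

To each $x=(P,R)$ we associate $x^\circ=(P^\circ,R^\circ)\in\mathcal X_0$. Let $P_+$ project onto a $(k-p_0)$-dimensional subspace of $\mathrm{span}(P)\cap\mathrm{span}(A_0)^\perp$, and put $P^\circ=P_++P_{A_0}$. Define $R^\circ$ likewise. Then $P-P^\circ$ is a difference of two projections of rank $p_0$, and $\|P-P^\circ\|_F^2=2\|(I-P)A_0\|_F^2$. Also,
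$$H(x)-H(x^\circ)=\langle P-P^\circ,F_A(R)\rangle+\langle R-R^\circ,F_B(P^\circ)\rangle .$$
Lemma A3 bounds $\|F_A(R)\|$ by $\xi+\gamma(x)$, so $\gamma(P^\circ,R)\le C\{\xi+\gamma(x)\}$. Applying the lemma again at $(P^\circ,R)$, we obtain

$$|H(x)-H(x^\circ)|\le C\{\xi+\gamma(x)\}|x-x^\circ|,\qquad |x-x^\circ|\le C. \tag{A8}$$

Applied to a maximizer of $H$, (A8) provides $y\in\mathcal X_0$ with $\gamma(y)\le C\xi$. For $\hat x=(\hat P,\hat R)$, the inequality $f(\hat x)\ge f(y)$ now gives
$$\gamma(\hat x)+f_2^0-f_2(\hat x)\le C(\xi+\rho)=O_p(\tau).$$
By Lemma A3 and (A7), $F_A(\hat R)=O_p(\tau)$ and $B_0^{\mathrm T}\hat RB_0=I+o_p(1)$. The terms of $M(\hat R)$ that mix signal and noise have norm at most $C\rho$. Therefore

$$M(\hat R)-lI_p=A_0\{D_A+o_p(1)\}A_0^{\mathrm T}+O_p(\tau). \tag{A9}$$

Weyl's inequality gives the assertion about eigenvalues.

Write $\{M(\hat R)-lI_p\}\hat A=\hat A\Lambda$ and $O=A_0^{\mathrm T}\hat A$, and note that $\Lambda^{-1}=O_p(1)$. Multiplying by $A_\perp^{\mathrm T}$ and using (A9) shows that $A_\perp^{\mathrm T}\hat A=O_p(\tau)$. Hence $OO^{\mathrm T}=I+O_p(\tau^2)$. Writing $P_{\hat A}$ in the basis $(A_0,A_\perp)$ completes (a).

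The same eigenvalue equation gives
$$A_\perp^{\mathrm T}\hat A\Lambda=A_\perp^{\mathrm T}M(\hat R)A_0O+O_p(\tau^2),\qquad O\Lambda=D_AO+o_p(1).$$
Thus $O\Lambda^{-1}O^{\mathrm T}=D_A^{-1}+o_p(1)$ and

$$\Theta_A=A_\perp^{\mathrm T}\hat AO^{\mathrm T}=A_\perp^{\mathrm T}M(\hat R)A_0D_A^{-1}+o_p(\tau). \tag{A10}$$

Because $\hat P$ maximizes $\langle P,M(\hat R)\rangle$, the eigenvalue gap implies $\mathrm{span}(\hat A)\subseteq\mathrm{span}(\hat P)$ with probability tending to one. The same holds in the other mode, so $|\hat x-\hat x^\circ|=O_p(\tau)$. From (A7), (A8) and the Lipschitz bound on $f_1$,
$$\max_{\mathcal X_0}f-f(\hat x^\circ)\le f(\hat x)-f(\hat x^\circ)\le C\{\xi+\gamma(\hat x)+\rho\}|\hat x-\hat x^\circ|=O_p(\tau^2).$$
Finally, (A1) and $A_\perp^{\mathrm T}A_0=0$ give
$$\|A_\perp^{\mathrm T}\{M(\hat R)-M(\hat R^\circ)\}A_0\|\le C\rho\|\hat R-\hat R^\circ\|_*=O_p(\eta\tau).$$
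Thus $\hat R$ may be replaced by $\hat R^\circ$ in (A10). The other mode is identical, and (b) holds with $(P^\circ,R^\circ)=\hat x^\circ$. □

**Lemma A4.** *Let $\mathcal S$ be a compact Euclidean set of Gaussian width $w$. For $x\in\mathcal S$, let $L_x$ be nonrandom matrices with $\nu$ rows such that $\|L_xL_x^{\mathrm T}-I_\nu\|\le\alpha\le1$ and $\|L_x-L_y\|\le K|x-y|$. Let $\Gamma$ be standard normal, and let $\tilde x$ be any random element of $\mathcal S$, possibly dependent on $\Gamma$. Then, for $Z\sim N(0,I_\nu)$, every $1$-Lipschitz $\psi$ and every $r\in(0,1]$,*
$$E\psi(L_{\tilde x}\Gamma)-E\psi(Z)\le\alpha\nu^{1/2}+C(1+K)(r\nu^{1/2}+w/r),$$
*where $C$ is an absolute constant.*

*Proof.* Let $x_1,\ldots,x_j$ be a maximal $r$-separated subset of $\mathcal S$. By (G3), $(\log j)^{1/2}\le Cw/r$. Each $\psi(L_{x_i}\Gamma)$ is $2^{1/2}$-Lipschitz in $\Gamma$. Its mean is at most $E\psi(Z)+\alpha\nu^{1/2}$, since $\|(L_xL_x^{\mathrm T})^{1/2}-I\|\le\alpha$. Hence (G2) gives
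$$E\max_i\psi(L_{x_i}\Gamma)\le E\psi(Z)+\alpha\nu^{1/2}+Cw/r .$$
Replacing $\tilde x$ by its nearest $x_i$ changes $\psi$ by at most the supremum of $\langle z,(L_x-L_y)\Gamma\rangle$ over $\|z\|\le1$ and $x,y\in\mathcal S$ with $|x-y|\le r$. The increments of this centred Gaussian process have standard deviation at most
$$K(r\|z-z'\|+|x-x'|+|y-y'|).$$
By (G1), its expected supremum is at most $3^{1/2}K(r\nu^{1/2}+2w)$. Adding the two bounds proves the lemma. □

*Proof of Theorem* 1. Partition the errors into the independent standard normal blocks
$$\varepsilon_i^{00}=A_0^{\mathrm T}\varepsilon_iB_0,\quad \varepsilon_i^{10}=A_\perp^{\mathrm T}\varepsilon_iB_0,\quad \varepsilon_i^{01}=A_0^{\mathrm T}\varepsilon_iB_\perp,\quad \varepsilon_i^{11}=A_\perp^{\mathrm T}\varepsilon_iB_\perp,$$
and put $T_i=U_i+\varepsilon_i^{00}$. For $x\in\mathcal X_0$, the matrices $P_1=A_\perp^{\mathrm T}PA_\perp$ and $R_1=B_\perp^{\mathrm T}RB_\perp$ are projections of ranks $k-p_0$ and $l-q_0$. We have

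$$C_A(x):=A_\perp^{\mathrm T}M(R)A_0=\frac1n\sum_i\{\varepsilon_i^{10}T_i^{\mathrm T}+\varepsilon_i^{11}R_1(\varepsilon_i^{01})^{\mathrm T}\},$$

$$C_B(x):=B_\perp^{\mathrm T}N(P)B_0=\frac1n\sum_i\{(\varepsilon_i^{01})^{\mathrm T}T_i+(\varepsilon_i^{11})^{\mathrm T}P_1\varepsilon_i^{10}\},$$

and

$$H(x)=\frac1n\sum_i\big(\|\varepsilon_i^{00}\|_F^2+\|P_1\varepsilon_i^{10}\|_F^2+\|\varepsilon_i^{01}R_1\|_F^2+\|P_1\varepsilon_i^{11}R_1\|_F^2\big)-kl. \tag{A11}$$

*Step* 1: *separating the errors from the objective.* Let $\Xi$ be the matrix with rows $\mathrm{vec}(\varepsilon_i^{10})^{\mathrm T}$, and let $G=\Xi^{\mathrm T}\Xi$. The frame $\Xi G^{-1/2}$ is independent of $G$. If $G'$ is an independent copy of $G$, then $\Xi G^{-1/2}(G')^{1/2}$ is standard normal and independent of $G$. By (G4), it equals $\Xi(I+\Delta)$ with $\|\Delta\|=O_p(\eta)$. Denote its rows by $\mathrm{vec}(\Gamma_i^{10})^{\mathrm T}$. Construct $\Gamma_i^{01}$ from $\varepsilon_i^{01}$ in the same way, with independent auxiliary randomness, and collect all these entries in a vector $\Gamma$.

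Let $\mathcal F$ be generated by the $U_i$, $\varepsilon_i^{00}$, $\varepsilon_i^{11}$ and the two original Gram matrices. Then $\Gamma$ is standard normal and independent of $\mathcal F$. By (A11), $\gamma_{\mathcal X_0}$ is $\mathcal F$-measurable.

Define $\tilde C_A,\tilde C_B$ by replacing $\varepsilon^{10},\varepsilon^{01}$ with $\Gamma^{10},\Gamma^{01}$ in $C_A,C_B$. For any $V$,
$$\langle\Gamma_i^{10}-\varepsilon_i^{10},V\rangle=\langle\varepsilon_i^{10},V'\rangle,\qquad \mathrm{vec}(V')=\Delta\,\mathrm{vec}(V),\qquad \|V'\|_*\le q_0^{1/2}\|\Delta\|\|V\|_F .$$
Distinct blocks are orthogonal. By (A1), the average over $i$ of this quantity times an entry of $T_i$, or times $a^{\mathrm T}\varepsilon_i^{11}b$, is therefore $O_p(\eta^2)$, uniformly over $\|V\|_F\le1$ and unit $a,b$. The same holds for block $01$.

Expand $P_1$ and $R_1$ into rank-one projections. For unit vectors $a,b$, each of $a^{\mathrm T}(\tilde C_A-C_A)b$ and $a^{\mathrm T}(\tilde C_B-C_B)b$ is a sum of at most $s$ such averages. These matrices have a bounded number of columns, so

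$$\sup_{\mathcal X_0}\big(\|\tilde C_A-C_A\|_F+\|\tilde C_B-C_B\|_F\big)=O_p(s\eta^2)=O_p(\tau^2). \tag{A12}$$

*Step* 2: *the conditional covariance.* Define $\mathcal F$-measurable linear maps $L_x$, with values in a space of dimension $\nu\le Cd$, by
$$L_x\Gamma=n^{1/2}\{\tilde C_A(x)(D_A+lI)^{-1/2},\ \tilde C_B(x)(D_B+kI)^{-1/2}\}.$$
Take $z=(z_1,z_2)$ with $\|z_1\|_F^2+\|z_2\|_F^2=1$. Put $y_1=z_1(D_A+lI)^{-1/2}$ and $y_2=z_2(D_B+kI)^{-1/2}$. The components of $L_x^{\mathrm T}z$ corresponding to $\Gamma_i^{10}$ and $\Gamma_i^{01}$ are

$$n^{-1/2}(y_1T_i+P_1\varepsilon_i^{11}y_2),\qquad n^{-1/2}(T_iy_2^{\mathrm T}+y_1^{\mathrm T}\varepsilon_i^{11}R_1). \tag{A13}$$

By (A1),
$$n^{-1}\sum_i T_iT_i^{\mathrm T}=D_A+q_0I+o_p(1),\qquad n^{-1}\sum_i T_i^{\mathrm T}T_i=D_B+p_0I+o_p(1).$$
Applying (A1) column by column also gives, for all conformable $V,V'$,

$$\Big|\frac1n\sum_i\|V^{\mathrm T}\varepsilon_i^{11}V'\|_F^2-\|V\|_F^2\|V'\|_F^2\Big|\le\rho\|V\|_F^2\|V'\|_F^2. \tag{A14}$$

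When the squared norms in (A13) are summed, the terms mixing $T_i$ and $\varepsilon_i^{11}$ contribute at most $C\rho$ in absolute value. Thus, uniformly in $x$ and $z$,
$$\|L_x^{\mathrm T}z\|^2=\mathrm{tr}\{y_1(D_A+lI)y_1^{\mathrm T}\}+\mathrm{tr}\{y_2(D_B+kI)y_2^{\mathrm T}\}+o_p(1)=1+o_p(1).$$
That is, $\alpha:=\sup_x\|L_xL_x^{\mathrm T}-I\|=o_p(1)$. Since $\|y_1\|_F^2\le1/l$ and $\|y_2\|_F^2\le1/k$, (A13) and (A14) also yield
$$\|L_x-L_{x'}\|^2\le C(1+\rho)|x-x'|^2/s.$$
As a function of $s^{-1/2}x$, the map $L_x$ therefore has Lipschitz constant $K=O_p(1)$. Both $\alpha$ and $K$ are $\mathcal F$-measurable.

*Step* 3: *the effect of selection.* Consider the $\mathcal F$-measurable set
$$\mathcal S=\{s^{-1/2}x:x\in\mathcal X_0,\ \gamma_{\mathcal X_0}(x)\le\tau^{3/2}\}.$$
Let $x^\circ$ be the pair in Proposition 1(b). As $f-H$ is constant on $\mathcal X_0$, $s^{-1/2}x^\circ\in\mathcal S$ with probability tending to one. The Gaussian width $w$ of $\mathcal S$ satisfies
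$$u(s/n)^{1/2}w\le W_{\mathcal X_0}(u)+\tau^{3/2}.$$
Take $u=\tau^{1/4}$ and note that $(s/n)^{1/2}=\tau d^{-1/2}$. Lemma A2 gives $w=O_p(\tau^{1/4}d^{1/2})$.

With $r=\tau^{1/8}$, the bound in Lemma A4 is consequently $o_p(d^{1/2})$. Choose nonrandom $a_n\to0$ and an event in $\mathcal F$, of probability tending to one, on which $\alpha\le1$ and that bound is at most $a_nd^{1/2}$. On this event put $\zeta=L_{x^\circ}\Gamma$, replacing $x^\circ$ by a maximizer of $H$ over $\mathcal X_0$ if $s^{-1/2}x^\circ\notin\mathcal S$. Off the event, let $\zeta$ be an independent standard normal vector.

Lemma A4, applied conditionally on $\mathcal F$, gives $E\psi(\zeta)-E\psi(Z)\le a_nd^{1/2}$ for every $1$-Lipschitz $\psi$. By Kantorovich–Rubinstein duality, there is a standard normal $Z=(Z_A,Z_B)$ on an enlarged space with $E\|\zeta-Z\|\le a_nd^{1/2}$. Hence $\|L_{x^\circ}\Gamma-Z\|=o_p(d^{1/2})$.

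Finally, $D_A^{-1}V_A(l)^{-1/2}=(D_A+lI)^{-1/2}$ and $n^{1/2}\tau\|V_A(l)^{-1/2}\|\le Cd^{1/2}$, with the analogous relations for $B$. Proposition 1(b) and (A12) show that
$$n^{1/2}\{\Theta_AV_A(l)^{-1/2},\Theta_BV_B(k)^{-1/2}\}$$
differs from $L_{x^\circ}\Gamma$ by $o_p(d^{1/2})$. □

*Proof of Corollary* 1. Proposition 1(a) gives

$$\begin{aligned}P_{\hat B\otimes\hat A}-P_{B_0\otimes A_0}={}&P_{B_0}\otimes(A_\perp\Theta_AA_0^{\mathrm T}+A_0\Theta_A^{\mathrm T}A_\perp^{\mathrm T})\\&+(B_\perp\Theta_BB_0^{\mathrm T}+B_0\Theta_B^{\mathrm T}B_\perp^{\mathrm T})\otimes P_{A_0}+O_p(\tau^2),\end{aligned} \tag{A15}$$

where the remainder has bounded rank. Theorem 1 now proves (a).

The two leading terms in (A15) are orthogonal, with squared Frobenius norms $2q_0\|\Theta_A\|_F^2$ and $2p_0\|\Theta_B\|_F^2$. If $p\to\infty$, then $Z_A^{\mathrm T}Z_A/(p-p_0)$ and $Z_B^{\mathrm T}Z_B/(q-q_0)$ tend to identities in probability. Theorem 1 and $v(k,l)/n\asymp\tau^2$ give (c).

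For (b), rotations that fix $A_0$ and $B_0$ preserve the law of the centred data. By equivariance, $(\Theta_A,\Theta_B)$ has the law of $(O_1\Theta_A,O_2\Theta_B)$, where $O_1,O_2$ are uniform orthogonal matrices independent of each other and of everything else. Let $V=n^{1/2}\Theta_AV_A(l)^{-1/2}-Z_A$. Then
$$E(\|a^{\mathrm T}A_\perp O_1V\|^2\mid V)=\|V\|_F^2/(p-p_0)=o_p(1),$$
since $p>p_0$ implies $p-p_0\asymp d$. The same holds in the other mode. The vector $(a^{\mathrm T}A_\perp O_1Z_A,\ b^{\mathrm T}B_\perp O_2Z_B)$ is exactly standard normal, which proves (b). □

*Proof of Theorem* 2. The two terms of the limit in Corollary 1(a) are independent, and their covariances are linear in $V_A(l)$ and $V_B(k)$. This gives the formula for $\Omega(k,l)$. The matrices $\Omega_A$ and $\Omega_B$ are positive semidefinite, and vanish exactly when $p=p_0$ and $q=q_0$, respectively. This proves (a). Under the assumptions of (b), the working dimension $(p,q)$ also satisfies Condition 3. Apply Corollary 1(c) twice, noting that $v(k,l)$ is nondecreasing in both arguments and is of order $ds$. □

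*Proof of Theorem* 3. Take $\mu=0$. After the reduction to uncentred data, the proof of Proposition 1 uses normality only through (A1) and Lemma A3. We now run that proof with $U_i-\bar U$ and $\varepsilon_i-\bar\varepsilon$. In fixed dimension, the central limit theorem gives both bounds with $\rho,\xi=O_p(n^{-1/2})$. Thus Proposition 1 and (A15) remain valid, and centring changes their leading terms by $O_p(n^{-1})$.

For the two working dimensions considered, $\mathcal X_0$ is the single point $(P,R)=(P_{A_0},P_{B_0})$ or $(I_p,I_q)$. By (A15), linear functionals of the projection error correspond, to first order, to functionals $\langle G_1,\Theta_A\rangle+\langle G_2,\Theta_B\rangle$, and every pair $(G_1,G_2)$ arises. Such a functional equals
$$\frac1n\sum_i\mathrm{vec}(X_i)^{\mathrm T}(R\otimes J_A+J_B\otimes P)\,\mathrm{vec}(X_i)+o_p(n^{-1/2}),$$
where $J_A$ and $J_B$ are the symmetric parts of $A_\perp G_1D_A^{-1}A_0^{\mathrm T}$ and $B_\perp G_2D_B^{-1}B_0^{\mathrm T}$. The matrix of this quadratic form is $K_1$ for the first estimator and $K=K_1+K_2$ for the second, where
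$$K_1=P_{B_0}\otimes J_A+J_B\otimes P_{A_0},\qquad K_2=Q_{B_0}\otimes J_A+J_B\otimes Q_{A_0}.$$

Let $S=A_0UB_0^{\mathrm T}$. The diagonal blocks of $J_A$ and $J_B$ in the bases $(A_0,A_\perp)$ and $(B_0,B_\perp)$ vanish. Hence
$$\mathrm{tr}K_1=\mathrm{tr}K_2=\langle K_1,K_2\rangle=0,\qquad \mathrm{vec}(S)^{\mathrm T}K_1\mathrm{vec}(S)=0,\qquad K_2\mathrm{vec}(S)=0,$$
and
$$\|K_2\|_F^2=(q-q_0)\|J_A\|_F^2+(p-p_0)\|J_B\|_F^2.$$
The summands therefore have mean zero and finite variance, which proves asymptotic normality.

The term $2\,\mathrm{vec}(S)^{\mathrm T}K_1\mathrm{vec}(\varepsilon)$ is common to both estimators. It is uncorrelated with quadratic forms in $\varepsilon$, since $E(S)=0$. For symmetric $L$ with vector of diagonal entries $\delta(L)$,
$$\mathrm{var}\{\mathrm{vec}(\varepsilon)^{\mathrm T}L\,\mathrm{vec}(\varepsilon)\}=2\|L\|_F^2+\kappa\|\delta(L)\|^2.$$
The second asymptotic variance minus the first is thus

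$$2\|K_2\|_F^2+\kappa\omega,\qquad \omega=2\langle\delta(K),\delta(K_2)\rangle-\|\delta(K_2)\|^2. \tag{A16}$$

Let $a_i,b_j,\alpha_i,\beta_j$ be the diagonal entries of $J_A,J_B,Q_{A_0},Q_{B_0}$, respectively. The entries of $\delta(K)$ are $a_i+b_j$, and those of $\delta(K_2)$ are $\beta_ja_i+\alpha_ib_j$. Since $\sum a_i=\sum b_j=0$,
$$h:=\langle\delta(K),\delta(K_2)\rangle=(q-q_0)\sum_ia_i^2+(p-p_0)\sum_jb_j^2\le\|K_2\|_F^2 .$$
Since $0\le\alpha_i,\beta_j\le1$,
$$\|\delta(K_2)\|^2\le2\sum_{i,j}(\beta_j^2a_i^2+\alpha_i^2b_j^2)\le2h.$$
Therefore $0\le\omega\le2\|K_2\|_F^2$, and (A16) is at least $1+\min(\kappa,0)$ times its value for normal errors. Theorem 2(a) identifies that value and gives the stated inequality.

For the converse, take $p=2$ and $A_0=2^{-1/2}(1,1)^{\mathrm T}$. Let $B_0$ span the orthogonal complement of $(1,\ldots,1)^{\mathrm T}\in\Re^q$, and let $U$ satisfy Condition 1. Choose $G_1,G_2$ so that $J_A=\mathrm{diag}(1,-1)$ and $J_B=0$. Then $\beta_j=1/q$, $\|K_2\|_F^2=h=2$ and $\|\delta(K_2)\|^2=2/q$. Expression (A16) equals $4+\kappa(4-2/q)$, which is negative for large $q$ whenever $\kappa<-1$. For $\kappa=-6/5$, $q=4$ suffices. □
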